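# A lower bound and an acceleration for a hybrid algorithm for a nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case speed of the hybrid algorithm of Dong and Lu in which the mapping is evaluated along an auxiliary sequence, with both sequences started at the same point. If the parameters stay in a fixed compact subinterval of $(0,1)$, as they do in the original convergence theorem, the smallest residual among the first $N$ iterates has exact worst-case order $N^{-1/2}$. For each $N$, a single mapping of $\mathbb R^3$ is this slow for all such parameter sequences. If the parameters may range over $[0,1]$ and depend on $N$ and on the iterates, the same algorithm can be faster. We give an explicit rule that preserves strong convergence and makes the smallest residual $O(N^{-2/3}(\log N)^{1/3})$ for every nonexpansive mapping with a fixed point in a Hilbert space. We do not know whether the exponent $2/3$ is optimal.

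**MSC:** 47H09; 47J26; 90C60

**Keywords:** nonexpansive mapping; hybrid algorithm; convergence rate; lower bound; adaptive parameters

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$. We write $\mathrm{Fix}(T)$ for its set of fixed points and call $\|x-Tx\|$ the residual of $x$. When $\mathrm{Fix}(T)\ne\emptyset$, we let $D$ be the distance from the initial point $x_0$ to $\mathrm{Fix}(T)$.

Hybrid algorithms achieve strong convergence by projecting $x_0$ onto simple sets that contain $\mathrm{Fix}(T)$. They go back to Haugazeau [1] and were developed by Bauschke and Combettes [2] and by Nakajo and Takahashi [3]. Building on an idea of Malitsky and Semenov [4], Dong and Lu [5] proposed two hybrid algorithms with an auxiliary sequence; see [6, 7] for later variants. In the second of these, iteration (10) of [5], the mapping is evaluated only along the auxiliary sequence.

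**Algorithm 1**

$$
\begin{cases}
z_{n+1}=\alpha_nx_n+(1-\alpha_n)Tz_n,\\
C_n=\{z\in C:\|z_{n+1}-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|z_n-z\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}
$$

where $P$ denotes the metric projection and $\alpha_n\in[0,1]$. We always take $z_0=x_0\in C$.

Theorem 3.2 of [5] gives strong convergence to $P_{\mathrm{Fix}(T)}x_0$ when $\{\alpha_n\}$ lies in a compact subinterval of $(\frac12,1)$. The experiments in [5], made with the companion algorithm, suggest that an auxiliary sequence may bring a gain in speed. This raises the question of how fast Algorithm 1 can be made by choosing $\alpha_n$.

The usual convergence proofs rest on the square summability of the steps. They bound the smallest of the first $N$ residuals by $O(DN^{-1/2})$. To our knowledge, this is the best order known for the algorithms in [1–3, 5] under nonexpansiveness alone. Halpern's iteration [8], which has no projection step, attains $O(D/N)$ [9, 10]. No deterministic method has a better order in high dimension [11].

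We prove two results.

- With parameters in $[a,1-a]$ for a fixed $a>0$, the order $DN^{-1/2}$ cannot be improved. This holds in $\mathbb R^3$, even if the parameters are chosen with full knowledge of $T$ and the iterates are averaged (Theorem 4.1).
- With parameters in $[0,1]$, chosen by an explicit adaptive rule for a prescribed $N$, one of $x_0,\dots,x_{2N}$ has residual $O(DN^{-2/3}(\log N)^{1/3})$ (Theorem 3.1). The iteration is unchanged, makes one evaluation of $T$ per step, and does not need to know $D$.

Acceleration by the choice of parameters alone is known for gradient descent [12], and adaptive parameters for Halpern's iteration were studied in [13]. Our rule is different: it chooses $\alpha_n$ just large enough to keep $x_n$ from moving, until a long step is available. The proof compares consecutive iterates, as in the analyses of Halpern's iteration in [10, 13, 14], and uses Browder's approximating curve [15]. Our example contains the resolvent of a skew operator in the plane, a known source of slow convergence for the proximal point method [16].

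Section 2 collects notation and lemmas. Section 3 describes the rule and proves its rate, and Section 4 constructs the example.

## 2 Preliminaries

After a translation we assume that $x_0=z_0=0\in C$. We use the following notation.

1. $\lambda_n=1-\alpha_n$, $r_n=\|x_n\|$ and $d_n=\|x_{n+1}-x_n\|$.
2. $w_n=Tz_n$, $k_n=w_n-z_n$, $y_n=z_n-x_n$ and $u_n=w_n-x_n=y_n+k_n$.
3. $V_n=\|u_n\|^2-\|y_n\|^2=2\langle k_n,u_n\rangle-\|k_n\|^2$.
4. $t^+=\max\{t,0\}$.

Thus $z_{n+1}=x_n+\lambda_nu_n=w_n-\alpha_nu_n$.

The first lemma combines the demiclosedness principle [17] with a lemma of Martinez-Yanes and Xu [18].

**Lemma 2.1** *Suppose that $\mathrm{Fix}(T)\neq\emptyset$. If a sequence $\{x_n\}\subset C$ satisfies $\|x_n\|\le D$ and $x_n-Tx_n\to0$, then it converges strongly to $P_{\mathrm{Fix}(T)}0$.*

**Lemma 2.2** (Browder [15]) *Suppose that $\mathrm{Fix}(T)\neq\emptyset$. For each $\mu>0$ there is a unique $p_\mu\in C$ with $Tp_\mu=(1+\mu)p_\mu$. It depends continuously on $\mu$ and converges strongly to $P_{\mathrm{Fix}(T)}0$ as $\mu\to0$.*

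**Lemma 2.3** *Algorithm 1 has the following properties.*

(i) *If $\alpha_n=1$, then $C_n=C$ and $z_{n+1}=x_{n+1}=x_n$. If $\alpha_n<1$, then*

$$
C_n=\{z\in C:\|w_n-z\|^2-\|z_n-z\|^2\le\alpha_n\|u_n\|^2\}.\tag{1}
$$

(ii) *If $p\in C_0\cap\dots\cap C_{n-1}$, then $x_n$ is well defined, $p\in Q_n$ and $\|x_n-p\|^2\le\|p\|^2-r_n^2$. This applies to every $p\in\mathrm{Fix}(T)$.*

(iii) *$d_n^2\le r_{n+1}^2-r_n^2$.*

(iv) *Let $\alpha_n<1$. Then $V_n-\alpha_n\|u_n\|^2\le2\|k_n\|d_n$. If $V_n\le\alpha_n\|u_n\|^2$, then $x_{n+1}=x_n$.*

*Proof* Every $z\in Q_n$ satisfies $\|x_n-z\|^2\le\|z\|^2-r_n^2$. This gives (iii) and shows that $x_{n+1}=x_n$ whenever $x_n\in C_n$. Part (i) follows from the identity

$$
\|z_{n+1}-z\|^2=\alpha_n\|x_n-z\|^2+\lambda_n\|w_n-z\|^2-\alpha_n\lambda_n\|u_n\|^2.
$$

The variational characterization of the projection gives $C_n\cap Q_n\subset Q_{n+1}$, so (ii) follows by induction. Finally, the left side of the inequality in (1) is affine in $z$, has gradient $-2k_n$, and equals $V_n$ at $x_n$. This proves (iv). □

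The next lemma is a quantitative form of the argument in [5].

**Lemma 2.4** *Let $0<a\le\frac12$, $\{\alpha_n\}\subset[a,1-a]$ and $q=\sqrt{1-a}$. Then*

$$
\|y_{n+1}\|\le q\|y_n\|+d_n,\qquad \|k_n\|\le\frac2a(\|y_n\|+d_n),\tag{2}
$$

*and there is a constant $K_a$ such that*

$$
\sum_{n<N}\bigl(\|k_n\|^2+\|x_n-Tx_n\|^2\bigr)\le K_ar_N^2.\tag{3}
$$

*In particular, $\min_{n<N}\|x_n-Tx_n\|\le D\sqrt{K_a/N}$ if $\mathrm{Fix}(T)\ne\emptyset$.*

*Proof* Since $x_{n+1}\in C_n$,

$$
\|y_{n+1}\|^2\le\alpha_nd_n^2+\lambda_n(\|y_n\|+d_n)^2\le(q\|y_n\|+d_n)^2.
$$

Also $a\|u_n\|\le\|z_{n+1}-x_n\|\le\|y_n\|+2d_n$, which gives the second part of (2). Because $y_0=0$, Minkowski's inequality and Lemma 2.3(iii) give $\sum_{n<N}\|y_n\|^2\le r_N^2/(1-q)^2$. Now (3) follows from (2) and $\|x_n-Tx_n\|\le\|k_n\|+2\|y_n\|$. □

## 3 Algorithm and its convergence rate

In this section we specify the parameters and estimate the resulting residual.

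**Algorithm 2** Fix an integer $N\ge2$ and put $\delta=((\log N)^2/N)^{1/3}\in(0,1]$. Run Algorithm 1 in *rounds*, the first of which begins at index $0$. For a round beginning at index $m$, put $h=\delta r_m$ if $m<N$ and $h=0$ if $m\ge N$.

1. Take $\alpha_m=\frac12$ if $\|k_m\|\ge4h$, and $\alpha_m=0$ otherwise.
2. For $n=m+1,m+2,\dots$, use the first of the following cases that applies.
   - If $r_n^2\ge r_m^2+h^2$ or $n=N$, take $\alpha_n=1$. This step closes the round, and the next round begins at $n+1$.
   - If $\|y_n\|\ge10h$ and $0<V_n<2h\|k_n\|$, take $\alpha_n=V_n/\|u_n\|^2$. We call this a *holding step*.
   - Otherwise take $\alpha_n=0$.

By Lemma 2.3, each round begins with $z_m=x_m$, and a holding step has $0<\alpha_n<1$ and $x_{n+1}=x_n$. If $\alpha_m=\frac12$, Lemma 2.3(iv) gives

$$
d_m\ge\|k_m\|/4\ge h,\tag{4}
$$

so the next step closes the round. We call such a round *short* and every other round *long*. All rounds that begin at $m\ge N$ are short.

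**Theorem 3.1** *Let $C$ be a closed convex subset of a real Hilbert space, and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. For every $N\ge2$, Algorithm 2 produces an index $m\le2N$ with $z_m=x_m$ and*

$$
\|x_m-Tx_m\|\le K\,\frac{(\log N)^{1/3}}{N^{2/3}}\,D,
$$

*where $K$ is an absolute constant. Moreover, $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_{\mathrm{Fix}(T)}x_0$.*

Since $z_m=x_m$, this residual is one that the algorithm computes. The idea of the proof is that holding steps keep $z_n$ near $x_n$ while using only a logarithmic total of the parameters $\alpha_n$ in each round. They therefore cannot undo much of the progress that $T$ makes towards a point of Browder's curve.

*Proof* We may assume that $D>0$. For a round beginning at $m$, let $\ell+1$ be the index of its closing step.

*Step 1: the effect of a holding step.* When $y_n\ne0$, put

$$
v_n=V_n^+/\|y_n\|,\qquad E_n=\|k_n\|^2-\tfrac12v_n^2.
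$$

We claim that a holding step satisfies

$$
E_{n+1}\le\lambda_n^2E_n.\tag{5}
$$

The inequality $\|w_{n+1}-w_n\|\le\|z_{n+1}-z_n\|$ reads

$$
\|k_{n+1}-\alpha_nu_n\|\le\|k_n-\alpha_nu_n\|.\tag{6}
$$

In a holding step $y_{n+1}=\lambda_nu_n$. Hence

$$
2\lambda_n\langle k_{n+1},u_n\rangle=V_{n+1}-\|k_{n+1}\|^2,\qquad 2\langle k_n,u_n\rangle=V_n+\|k_n\|^2.
$$

Squaring (6), multiplying by $\lambda_n$ and substituting, we obtain

$$
\|k_{n+1}\|^2\le\lambda_n^2\|k_n\|^2+\alpha_nV_{n+1}-\alpha_n\lambda_nV_n.
$$

The choice of $\alpha_n$ means that $\|y_n\|^2=\lambda_n\|u_n\|^2$. Therefore $\alpha_n\lambda_nV_n=\lambda_n^2v_n^2$ and

$$
\alpha_nV_{n+1}\le\lambda_n^{3/2}v_nv_{n+1}\le\tfrac12(\lambda_n^2v_n^2+v_{n+1}^2).
$$

This proves (5).

*Step 2: bounds in a long round.* In a long round we have $h>0$, $\|k_m\|<4h$ and $\sum_{n=m}^{\ell-1}d_n^2<h^2$. We show that

$$
\|k_n\|\le5h\prod_{j=m}^{n-1}\lambda_j\quad(m\le n<\ell),\tag{7}
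$$

$$
\|y_n\|\le16h,\qquad\|u_n\|\le23h\quad(m\le n\le\ell).\tag{8}
$$

Let $n<\ell$, and assume (7) at the earlier indices of the round. Each holding step $j<n$ has $\|u_j\|\ge10h$, so

$$
\alpha_j\|u_j\|=V_j/\|u_j\|\le\|k_j\|/5\le h,\qquad\|y_{j+1}\|\ge9h.\tag{9}
$$

Consider a maximal block $i,\dots,j-1$ of consecutive holding steps within $m,\dots,n-1$. If $j$ is not a holding step, then $\alpha_j=0$ and $V_j^+\le2\|k_j\|d_j$; put $\theta_j=d_j^2/h^2$. If $j$ is a holding step, then $j=n$ and $V_j<2h\|k_j\|$; put $\theta_j=1$. In both cases (9) gives $\frac12v_j^2\le\frac2{81}\theta_j\|k_j\|^2$. By (5),

$$
\Bigl(1-\frac{\theta_j}{40}\Bigr)\|k_j\|^2\le E_j\le(\lambda_i\cdots\lambda_{j-1})^2\|k_i\|^2.
$$

The numbers $\theta_j$ belonging to these blocks have sum at most $2$. Every step outside the blocks has parameter $0$, so it does not increase $\|k_j\|$, by (6). Multiplying these inequalities gives

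$$
\|k_n\|^2\le\frac{20}{19}\|k_m\|^2\prod_{j=m}^{n-1}\lambda_j^2,
$$

which proves (7). Inequalities (6) and (9) then also give $\|k_\ell\|\le7h$.

For (8), let $n<\ell$. If $\|y_n\|<10h$, then $\|y_{n+1}\|\le\|y_n\|+\|k_n\|+d_n\le16h$. Suppose that $\|y_n\|\ge10h$. Then either $V_n\le0$ or $n$ is a holding step, since otherwise Lemma 2.3(iv) would give $d_n\ge h$. In both cases $x_{n+1}=x_n$ and $\|y_{n+1}\|\le\|y_n\|$. As $y_m=0$ and $u_n=y_n+k_n$, (8) follows.

*Step 3: comparison with Browder's curve.* Let $0<\mu\le\delta$, $p=p_\mu$, $R=\|p\|$ and $\Lambda=\log(e/\mu)$. Note that $R>0$, because $D>0$. We claim that

$$
R\ge(1+50\delta)r_N\quad\Longrightarrow\quad p\in\bigcap_{n<N}C_n\ \text{ and }\ N\le\frac{2200\Lambda}{\mu\delta}.\tag{10}
$$

Expanding $\|w_n-(1+\mu)p\|^2\le\|z_n-p\|^2$ gives

$$
\|w_n-p\|^2-\|z_n-p\|^2\le-2\mu R(R-\|w_n\|)-\mu^2R^2.\tag{11}
$$

At the beginning of any short round, it follows that

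$$
\|w_m-p\|^2-\|z_m-p\|^2-\tfrac12\|u_m\|^2
\le2\mu R\|k_m\|-\tfrac12\|k_m\|^2-\mu^2R^2-2\mu R(R-r_m).\tag{12}
$$

Assume the hypothesis of (10), and consider a round beginning before $N$. If it is short, the right side of (12) is at most $\mu^2R^2-2\mu R(R-r_m)$. This is nonpositive because $R-r_m\ge\delta R/2$. Thus $p\in C_m$.

If the round is long, then $R-r_n\ge50h$ for $m\le n\le\ell$. Put $\sigma_n=(R^2-r_n^2)^{1/2}$, so that $\sigma_n\ge50h$. By (8) and (11),

$$
\|w_n-p\|^2\le\|z_n-p\|^2-\mu R(R-r_n)\le\|z_n-p\|^2-\tfrac12\mu\sigma_n^2,\tag{13}
$$

and again $p\in C_n$. Closing steps have $C_n=C$. This proves the first assertion in (10), and Lemma 2.3(ii) gives $\|x_n-p\|\le\sigma_n$ for $n\le N$.

In a long round we now have $\|z_n-p\|+\|w_n-p\|\le3\sigma_n$ and $\sigma_m^2\le\sigma_n^2+h^2$. Hence (13) yields

$$
\|k_n\|\ge\|z_n-p\|-\|w_n-p\|\ge\frac{\mu\sigma_n}6\ge\frac{\mu\sigma_m}7\ge5\mu h.\tag{14}
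$$

If $\ell>m$, comparing (14) with (7) at $n=\ell-1$ gives $\prod_{n=m}^{\ell-2}\lambda_n\ge\mu$. Consequently $\sum_{n=m}^{\ell-1}\alpha_n\le\Lambda$. We also have

$$
\|z_{n+1}-p\|\le\|w_n-p\|+23h\alpha_n,\qquad\|z_\ell-x_{\ell+1}\|\le16h+d_\ell.
$$

Summing (14) over $m\le n<\ell$, we get

$$
\frac{\mu\sigma_m}7(\ell-m)\le\|x_m-p\|-\|x_{\ell+1}-p\|+d_\ell+39\Lambda h.\tag{15}
$$

For a short round $\ell=m$, and (15) holds by the triangle inequality.

Number the rounds beginning before $N$ by $j=1,\dots,J$, with data $m_j,\ell_j,h_j$. Let $\rho_j,S_j,e_j$ be the values of $r_n,\sigma_n,\|x_n-p\|$ at $n=m_j$, and let the subscript $J+1$ refer to $n=N$. Put

$$
\Delta_j^2=\rho_{j+1}^2-\rho_j^2=S_j^2-S_{j+1}^2.
$$

Then $d_{\ell_j}\le\Delta_j$. Since $e_{j+1}\le S_{j+1}$ and $S_j-S_{j+1}\le\Delta_j$,

$$
\frac{e_j-e_{j+1}}{S_j}\le\frac{e_j}{S_j}-\frac{e_{j+1}}{S_{j+1}}+\frac{\Delta_j}{S_j}.
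$$

For $j<J$, the closing rule gives $\Delta_j\ge h_j=\delta\rho_j$, and hence $\Delta_j\ge\delta\rho_{j+1}/2$. Therefore

$$
\sum_{j<J}\frac{\Delta_j}{S_j}\le\frac4\delta\sum_{j<J}\frac{\rho_{j+1}-\rho_j}{\sqrt{R^2-\rho_j^2}}\le\frac4\delta\int_0^R\frac{dr}{\sqrt{R^2-r^2}}=\frac{2\pi}\delta.
$$For the last round, $\Delta_J\le S_J$ and $h_J\le S_J$. Dividing (15) by $S_j$ and summing, we obtain

$$
\frac\mu7\sum_{j=1}^J(\ell_j-m_j)\le1+41\Lambda\Bigl(1+\frac{2\pi}\delta\Bigr)\le\frac{300\Lambda}\delta.
$$

It remains to count the rounds. The first round is short, so

$$
\rho_2\ge\|T0\|/4\ge(\|Tp\|-\|p\|)/4=\mu R/4.
$$

Also $\rho_{j+1}^2\ge(1+\delta^2)\rho_j^2$ for $j<J$. Since $\rho_J\le R$ and $\mu\le\delta$, it follows that

$$
J\le2+\frac4{\delta^2}\log\frac4\mu\le\frac{10\Lambda}{\mu\delta}.
$$

Now $N\le\sum_j(\ell_j-m_j)+2J$ completes the proof of (10).

*Step 4: the rounds from index $N$ on.* Put

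$$
\varepsilon=\frac{(\log N)^{1/3}}{N^{2/3}}=\frac{\log N}{N\delta}=\sqrt{\frac\delta N},\qquad\mu_0=4400\varepsilon.
$$

Since $\|x_0-Tx_0\|\le2D$, we may assume that $N$ exceeds an absolute constant. In particular, we may assume that $\mu_0\le\delta$ and $\log(e/\mu_0)\le\log N$. The last inequality in (10) then fails for $\mu=\mu_0$, so

$$
\|p_{\mu_0}\|<(1+50\delta)r_N.
$$

Suppose that every round beginning at an index $m\in[N,2N]$ has $\|k_m\|\ge4\mu_0D$; otherwise the estimate is proved. We claim that

$$
r_{2N+1}\le R:=\min\{D,(1+50\delta)r_N\}.
$$

This is clear if $R=D$. If $R<D$, Lemma 2.2 provides $\mu\in(0,\mu_0)$ with $\|p_\mu\|=R$. By (10), $p_\mu\in C_n$ for all $n<N$. If a round begins at $m\in[N,2N]$ and $p_\mu\in C_n$ for all $n<m$, then $r_m\le R$. The right side of (12) is then nonpositive, so $p_\mu\in C_m$. By induction $p_\mu\in C_n$ for all $n\le2N$, which proves the claim.

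At least $N/2$ rounds begin in $[N,2N]$. Taking the minimum over their first indices and using (4), we find that

$$
\frac N{32}\min_m\|k_m\|^2\le\sum_{n=N}^{2N}d_n^2\le R^2-r_N^2\le100\delta D^2.
$$

Thus $\|x_m-Tx_m\|=\|k_m\|\le57\varepsilon D$ for one of them, and the estimate follows.

Finally, $\sum_nd_n^2\le D^2$, and all rounds from index $N$ on are short. Hence (4) gives $x_n-Tx_n\to0$ and $z_n-x_n\to0$. Lemma 2.1 yields strong convergence. □

## 4 An example in dimension three

We now show that the bound of Lemma 2.4 is sharp. In particular, the rate of Theorem 3.1 is out of reach within any fixed parameter interval allowed by Theorem 3.2 of [5].

**Theorem 4.1** *For each $a\in(0,\frac12]$ there is $c_a>0$ with the following property. For every $N\ge1$ there is a piecewise affine nonexpansive mapping $T:\mathbb R^3\to\mathbb R^3$ with a unique fixed point, at distance $D>0$ from $x_0=z_0=0$, such that for every sequence $\{\alpha_n\}\subset[a,1-a]$ the iterates of Algorithm 1 satisfy*

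$$
\|x-Tx\|\ge\frac{c_aD}{\sqrt N}\qquad\text{for all }x\in\operatorname{conv}\{x_0,z_0,\dots,x_N,z_N\}.
$$

*Proof* We may assume that $a\le\frac14$. Put $M=1/a$ and identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $\vartheta>0$ be sufficiently small in terms of $a$, and set

$$
\kappa=\tan\vartheta\le\frac1{8M},\qquad U=\frac1{1-i\kappa}=e^{i\vartheta}\cos\vartheta.
$$

Define

$$
F(Z,\zeta)=\bigl(1+\max\{Z,a\},\ U\zeta+(a-Z)^+\sin\vartheta\bigr).
$$

This mapping is nonexpansive. Indeed, the absolute increments of $\max\{Z,a\}$ and $(a-Z)^+$ add up to that of $Z$, and $s\cos\vartheta+t\sin\vartheta\le\sqrt{s^2+t^2}$.

We first run Algorithm 1 with $F$ in place of $T$, and show that $r_n=O(\sqrt n)$ uniformly in $\{\alpha_n\}$. The main task is to keep the points $w_n$ away from the axis $\mathbb R\times\{0\}$. In Steps 1 and 2, implied constants depend only on $a$.

Write $x_n=(X_n,\xi_n)$, $z_n=(Z_n,\zeta_n)$ and $w_n=(W_n,\omega_n)$. Call step $n$ *active* if $x_n\notin C_n$. The optimality conditions for the projection give

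$$
x_{n+1}=s_nx_n+t_nk_n,\qquad s_n,t_n\ge0.\tag{16}
$$

Here $x_{n+1}$ lies on the boundary of $C_n$ if $t_n>0$, and $x_{n+1}-x_n\perp x_n$ if $s_n>0$. In an inactive step we take $(s_n,t_n)=(1,0)$.

The first step gives $z_1=\lambda_0w_0$ and $x_1=z_1/2$, where $w_0=(1+a,a\sin\vartheta)$. In particular, $a/2\le r_1\le1$. By induction, $X_n\ge0$ and $Z_n\ge a$ for $n\ge1$. Thus, for $n\ge1$,

$$
k_n=(1,i\kappa\omega_n),\qquad\xi_{n+1}=s_n\xi_n+i\kappa t_n\omega_n,\qquad\omega_{n+1}=U(\alpha_n\xi_n+\lambda_n\omega_n).\tag{17}
$$

*Step 1: preliminary estimates.* For $n\ge1$, (1) shows that $(Y,\eta)\in C_n$ if and only if

$$
2\langle i\kappa\omega_n,\eta\rangle\ge2(W_n-Y)-\|k_n\|^2-\alpha_n\|u_n\|^2.\tag{18}
$$

Since $2\|u_n\|-a\|u_n\|^2\le M$, the right side is at most $M+2(X_n-Y)$. Also $(Y,0)\in C_0$ for $Y\ge1$. Hence $(r_n+M,0)$ belongs to $C_0,\dots,C_n$. By Lemma 2.3(ii), all iterates are well defined, and

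$$
r_{n+1}\le r_n+M,\qquad r_n^2\le X_n(r_n+M).
$$

From now on $n\ge1$. The last two inequalities imply

$$
0\le r_n-X_n\le M,\quad|\xi_n|^2\le2MX_n,\quad r_n\le(1+2M^2)X_n,\quad|X_{n+1}-X_n|\le2M.\tag{19}
$$

Put $A_n=|\xi_n|+|\omega_n|$. The recursion

$$
Z_{n+1}-X_{n+1}=\lambda_n(Z_n-X_n+1)-(X_{n+1}-X_n)
$$

gives

$$
|Z_n-X_n|\le M(1+2M),\qquad\|y_n\|\le M(1+2M)+2A_n.\tag{20}
$$

In an active step, $a\|u_n\|^2<V_n\le2\|k_n\|\|u_n\|$. Hence

$$
|\xi_n-\omega_n|\le2M(1+\kappa|\omega_n|),\tag{21}
$$

and so $|\omega_n|\le2|\xi_n|+4M$. By (19), for small $\vartheta$ we then have

$$
\langle k_n,x_n\rangle\ge X_n-\kappa|\omega_n||\xi_n|\ge(1-O(\kappa))X_n\ge0.
$$

If $s_n>0$, then $1-s_n=t_n\langle k_n,x_n\rangle/r_n^2$, and $x_{n+1}-x_n$ is the component of $t_nk_n$ orthogonal to $x_n$. If $s_n=0$, then $r_{n+1}=t_n\|k_n\|$. In all cases,

$$
0\le1-s_n\le\frac{t_n\|k_n\|}{r_n},\qquad d_n^2\le r_{n+1}^2-r_n^2\le t_n^2\|k_n\|^2.\tag{22}
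$$

Next we prove that

$$
|\omega_n|\le\max\{24|\xi_n|,\,2/\kappa\}.\tag{23}
$$

This holds for $n=1$. It is preserved by inactive steps, because $|\omega_{n+1}|\le\max\{|\xi_n|,|\omega_n|\}$. In an active step with $|\omega_n|\le1/\kappa$, (21) gives $|\xi_n|\le2/\kappa$, so $|\omega_{n+1}|\le2/\kappa$.

In an active step with $|\omega_n|>1/\kappa$, we have $|\xi_n/\omega_n-1|\le\frac12$ and $\|k_n\|\le2\kappa|\omega_n|\le4\kappa r_n$. By (22), $s_n+\kappa t_n\ge\frac14$. Taking real and imaginary parts in (17),

$$
\frac{|\xi_{n+1}|}{|\omega_n|}\ge\max\Bigl\{\frac{s_n}2,\ \kappa t_n-\frac{s_n}2\Bigr\}\ge\frac{s_n+\kappa t_n}4\ge\frac1{16}.
$$

Since $|\omega_{n+1}|\le\frac32|\omega_n|$, this proves (23).

*Step 2: an invariant sector.* Put $\gamma_n=\xi_n/\omega_n$ and

$$
\varphi_n=\arg\gamma_n,\qquad\psi_n=\arg(\lambda_n+\alpha_n\gamma_n),\qquad\chi_n=\arg(s_n\gamma_n+i\kappa t_n).
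$$

We show by induction that $\xi_n$ and $\omega_n$ are nonzero and that

$$
-\frac\pi4\le\varphi_n\le\frac{5\pi}8-\vartheta,\qquad\psi_n\ge-\frac\pi8.\tag{24}
$$

This is true for $n=1$, because $\gamma_1=(1-i\kappa)/2$.

Assume it up to $n$. The multipliers $s_n,t_n$ are not both zero, so $\xi_{n+1}$ and $\omega_{n+1}$ are nonzero. The angle $\psi_n$ lies between $0$ and $\varphi_n$, the angle $\chi_n$ lies between $\varphi_n$ and $\pi/2$, and (17) gives

$$
\varphi_{n+1}=\chi_n-\psi_n-\vartheta.\tag{25}
$$

If $\varphi_n\ge0$, it follows that $-\pi/8\le\varphi_{n+1}\le5\pi/8-\vartheta$. If $\varphi_n<0$, the same upper bound follows from $\chi_n\le\pi/2$ and $\psi_n\ge-\pi/8$. Thus only the case $\varphi_{n+1}<-\pi/8$ remains.

In that case let $m\le n$ be the last index with $\varphi_m\ge-\pi/8$. Then $\varphi_j<0$ for $m\le j\le n$, and

$$
\varphi_{j+1}=\varphi_j-\vartheta+g_j,\qquad g_j=(\chi_j-\varphi_j)+|\psi_j|,
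$$

where both terms of $g_j$ are nonnegative. Put $L=\lceil\vartheta^{-1/4}\rceil$. We claim that $n+1-m<L$.

Suppose not. Since $\varphi_{m+L}<\varphi_m$, we have $g_j\le L\vartheta=O(\vartheta^{3/4})$ for $m<j<m+L$. For these $j$ we also have $\varphi_j\in[-\pi/4,-\pi/8]$ and $s_j\le1$. Therefore

$$
\tan|\psi_j|\ge\frac{a|\gamma_j|\sin(\pi/8)}{1+|\gamma_j|},\qquad
\sin(\chi_j-\varphi_j)\ge\frac{\kappa t_j}{\sqrt2\,(|\gamma_j|+\kappa t_j)}.
$$

The first inequality gives $|\gamma_j|=O(\vartheta^{3/4})$, and the second then gives $t_j=O(\vartheta^{1/2})$. By (23) and (20), $\|y_{m+1}\|=O(1/\vartheta)$. By (22) and (2), $d_j=O(\vartheta^{1/2})\|y_j\|$. For small $\vartheta$, (2) now yields

$$
\|y_{j+1}\|\le\frac{1+q}2\|y_j\|,\qquad1\le\|k_j\|\le4M\|y_j\|\qquad(m<j<m+L).
$$

Consequently $1\le((1+q)/2)^{L-2}\,O(1/\vartheta)$, which is false for small $\vartheta$. This proves the claim, and hence

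$$
\varphi_{n+1}\ge-\pi/8-L\vartheta\ge-\pi/4.
$$

It remains to bound $\psi_{n+1}$. By (25), $\chi_n<0$, so $|s_n\gamma_n+i\kappa t_n|\le|\gamma_n|$. Also $|\lambda_n+\alpha_n\gamma_n|\ge a|\gamma_n|$. Thus $|\gamma_{n+1}|\le2M$, and

$$
|\psi_{n+1}|\le\arg\bigl(a+2Me^{i(\pi/8+L\vartheta)}\bigr).
$$

As $\vartheta\to0$, the right side tends to a number smaller than $\pi/8$. This completes the proof of (24).

We now fix $\vartheta$. All constants below depend only on $a$ and on this choice.

*Step 3: distance from the axis.* Since $|\varphi_n|<2\pi/3$, we have $|\lambda_n+\alpha_n\gamma_n|\ge\frac a2(1+|\gamma_n|)$. With $\beta=a/4$, this gives

$$
A_{n+1}\ge|\omega_{n+1}|\ge\beta A_n.\tag{26}
$$

There are an integer $\nu$ and a number $c_1\in(0,1)$ such that, whenever $A_{m+1}\le1$, some $n\in[m+1,m+\nu]$ has $d_n\ge c_1$. Indeed, if all these steps are shorter than $c_1$, then (2) gives

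$$
1\le\|k_{m+\nu}\|\le2M\Bigl(q^{\nu-1}\|y_{m+1}\|+\frac{c_1}{1-q}+c_1\Bigr).
$$

By (20), this is impossible for large $\nu$ and small $c_1$.

Put $c_2=c_1/10$ and $r_*=\max\{M+1,\,4\beta^{-\nu}/\kappa\}$. We claim that

$$
r_m\ge r_*,\quad A_m\le c_2\quad\Longrightarrow\quad\max_{m<n\le m+\nu+1}A_n\ge2A_m.\tag{27}
$$

Suppose not. Then $A_n<2c_2<1$ throughout this range, and we can choose $n\in[m+1,m+\nu]$ with $d_n\ge c_1$.

If $s_n>0$, then $x_{n+1}-x_n\perp x_n$. Since $X_n\ge1\ge|\xi_n|$, we get

$$
d_n\le2|\xi_{n+1}-\xi_n|\le8c_2<c_1,
$$

a contradiction. If $s_n=0$, then $t_n=r_{n+1}/\|k_n\|\ge r_*/2$, and (26) gives

$$
|\xi_{n+1}|=\kappa t_n|\omega_n|\ge\tfrac12\kappa r_*\beta^\nu A_m\ge2A_m.
$$

This is again a contradiction, so (27) holds.

By (3) and $\|k_n\|\ge1$, there is an index $m_*$, independent of $\{\alpha_n\}$, such that $r_m\ge r_*$ for $m\ge m_*$. By (26), the numbers $A_1,\dots,A_{m_*}$ have a positive lower bound $A_*\le\beta c_2$ that is also independent of $\{\alpha_n\}$.

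Suppose that $m\ge m_*$ and $A_m\ge A_*$. Then $A_n\ge A_*$ again within $\nu+1$ steps: use (26) if $A_m>c_2$, and (27) otherwise. Applying (26) between these indices, we obtain a constant $c_3>0$ with

$$
\kappa|\omega_n|\ge c_3\qquad(n\ge1).\tag{28}
$$

*Step 4: growth of the radius.* If $t_n>0$, then equality holds in (18) at $x_{n+1}$. By (19), it follows that $2\langle i\kappa\omega_n,\xi_{n+1}\rangle\le5M$. Expanding

$$
|\xi_{n+1}-i\kappa t_n\omega_n|^2=s_n^2|\xi_n|^2\le|\xi_n|^2
$$

and using (28), we obtain, for every $n\ge1$,

$$
|\xi_{n+1}|^2+\kappa^2t_n^2|\omega_n|^2\le|\xi_n|^2+5Mt_n\le|\xi_n|^2+\frac12\kappa^2t_n^2|\omega_n|^2+\frac{25M^2}{2c_3^2}.
$$

Hence $\sum_{n=1}^N\kappa^2t_n^2|\omega_n|^2=O(N)$. Since $\|k_n\|^2\le(1+c_3^{-2})\kappa^2|\omega_n|^2$, (22) gives $r_N^2=O(N)$. By (20), there is a constant $K'$, depending only on $a$, such that

$$
X_n\le K'\sqrt N,\qquad Z_n\le K'\sqrt N\qquad(0\le n\le N).
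$$

Finally, put $D=K'\sqrt N+2$, and let $T$ be $F$ followed by the projection onto the half-space $\{Z\le D\}$. Then $T$ is piecewise affine and nonexpansive, and its only fixed point is $(D,0)$. On the half-space $\{Z\le D-2\}$ it agrees with $F$ and increases the first coordinate by at least $1$. Thus the runs with $T$ and $F$ coincide up to index $N$, and every point in the convex hull of these iterates has residual at least

$$
1\ge\frac{D}{(K'+2)\sqrt N}.\qquad\square
$$

**Remark 4.2** The mapping in Theorem 4.1 does not depend on the parameter sequence, so the theorem covers adaptive and randomized choices within $[a,1-a]$. Theorem 3.1 concerns the best iterate within a prescribed number of steps, and we have not tried to make its constant small. We do not know whether another choice of parameters in $[0,1]$ gives an exponent larger than $2/3$, or whether parameters fixed in advance can give an exponent larger than $1/2$.

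## References

1. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
2. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
3. Nakajo, K, Takahashi, W: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372-379 (2003)
4. Malitsky, YV, Semenov, VV: A hybrid method without extrapolation step for solving variational inequality problems. J. Glob. Optim. **61**, 193-202 (2015)
5. Dong, QL, Lu, YY: A new hybrid algorithm for a nonexpansive mapping. Fixed Point Theory Appl. (2015). doi:10.1186/s13663-015-0285-6
6. Dong, QL, He, S, Cho, YJ: A new hybrid algorithm and its numerical realization for two nonexpansive mappings. Fixed Point Theory Appl. **2015**, Article ID 150 (2015)
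7. Gao, XH, Ma, LR: A new hybrid algorithm and its numerical realization for a quasi-nonexpansive mapping. Commun. Math. Res. **33**, 340-346 (2017)
8. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
9. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
10. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
11. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
12. Altschuler, JM, Parrilo, PA: Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530 (2023)
13. He, S, Xu, HK, Dong, QL, Mei, N: Convergence analysis of the Halpern iteration with adaptive anchoring parameters. Math. Comput. **93**, 327-345 (2024)
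14. Diakonikolas, J: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Proceedings of the 33rd Conference on Learning Theory (2020)
15. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
16. Gu, G, Yang, J: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905-1921 (2020)
17. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
18. Martinez-Yanes, C, Xu, HK: Strong convergence of the CQ method for fixed point iteration processes. Nonlinear Anal. **64**, 2400-2411 (2006)
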